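# Beyond Noisy SGD: Tight Gradient Complexity of Non-Smooth Convex Optimization with Private Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many subgradient evaluations are needed to minimize a non-smooth convex function when the optimizer sees each minibatch only through a $\rho$-zCDP message. For $1$-Lipschitz losses, a domain of unit diameter, accuracy $\alpha$ and dimension $d\ge\alpha^{-2}$, we show that the answer is
$$\frac1{\alpha^2}+\frac{\sqrt d}{\alpha\sqrt\rho},$$
up to a factor $O(\log^4(1/\alpha))$. The upper bound is attained by a momentum method that receives only sums of subgradients with independent Gaussian noise. It disproves the lower bound $\Omega(\sqrt d/(\alpha^2\sqrt\rho))$ stated by Menart and Nikolov (2025), according to which noisy SGD would be optimal in high dimension. Our lower bound holds for every private oracle, even when the objective is a single deterministic function. When minibatches consist of at most $\bar m$ fresh samples and $\rho\le1$, we show that the complexity gains the term $d/(\alpha^2\rho\bar m)$, again with nearly matching bounds. Both results extend to objectives satisfying a growth condition.

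## 1 Introduction

Most differentially private training methods follow one pattern. The optimizer chooses a minibatch of gradient queries, a trusted component evaluates them, and only a privatized message comes back. This is how DP-SGD works (Bassily et al., 2014; Abadi et al., 2016). The optimizer need not be trusted, and the trusted component keeps no secrets between calls.

Menart and Nikolov (2025) formalized this pattern as optimization with a *private oracle* and asked how many gradient evaluations it requires. Consider $L$-Lipschitz convex losses on a domain of diameter $D$, and let $\gamma=\alpha/(LD)$ be the relative accuracy. Without privacy, $\Theta(\gamma^{-2})$ evaluations are needed when $d\ge\gamma^{-2}$. Noisy SGD spends about $\sqrt{d/\rho}$ evaluations on each of its $\gamma^{-2}$ steps. Menart and Nikolov state a lower bound that matches this cost for $d\gtrsim\gamma^{-4}$ and constant $\rho$, and they leave the range $\gamma^{-2}\le d\le\gamma^{-4}$ unresolved.

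Noisy SGD is expensive because it estimates every subgradient along its path to constant accuracy. A solution, however, may depend on these subgradients only through their sums. This suggests the following question.

**What is the gradient complexity of non-smooth convex optimization with a private oracle, and must the cost of privacy be paid separately for each of the $\gamma^{-2}$ steps?**

We determine this complexity for all $d\ge\gamma^{-2}$. The cost $\sqrt{d/\rho}$ has to be paid about $\gamma^{-1}$ times. Our contributions are the following (see Table 1).

1. We give a method with minibatches of size at most $\bar m\in\mathbb N\cup\{\infty\}$ that uses $O(\Lambda(\gamma)\log^4(2/\gamma))$ evaluations, where
$$\Lambda(\gamma)=\frac1{\gamma^2}+\frac{\sqrt d}{\gamma\sqrt\rho}+\frac{d}{\gamma^2\rho\bar m}.\tag{1}$$
It applies to finite sums and to population objectives. It is a counterexample to the first bound in Theorem 1 of Menart and Nikolov (2025).

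2. We prove that $\Omega(\sqrt{d/\rho}/\gamma)$ evaluations are necessary, already for a single piecewise linear function. The bound allows arbitrary private messages and any number of distinct query points. Together with the first result, this settles the complexity for unrestricted minibatches.

3. When every query uses a fresh sample and $\rho\le1$, we prove a lower bound of $\Omega(\Lambda(\gamma))$ for every $\bar m$. We also extend the upper and lower bounds to growth conditions of order $\theta\ge2$.

**Table 1.** Number of subgradient evaluations for $d\ge\gamma^{-2}$ and $\rho\le1$, omitting logarithmic factors. $\dagger$: stated in that work and disproved here. $\star$: for constant $\rho$.

| | Upper bound | Lower bound | Setting |
|---|---|---|---|
| Kulkarni et al. (2021)$^\star$ | $d^{5/8}\gamma^{-3/2}$ | | $\bar m=\infty$ |
| Menart and Nikolov (2025) | $\sqrt{d/\rho}\,\gamma^{-2}$ | $\min\{\sqrt{d/\rho}\,\gamma^{-2},d\}^\dagger$ | exact oracle, $\bar m=\infty$ |
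| This paper | $\sqrt{d/\rho}\,\gamma^{-1}$ | $\sqrt{d/\rho}\,\gamma^{-1}$ | exact oracle, $\bar m=\infty$ |
| This paper | $\Lambda(\gamma)$ | $\Lambda(\gamma)$ | sampling oracle, any $\bar m$ |

## 2 Related Work

**Gradient complexity of private optimization.** Feldman et al. (2020) obtained the optimal private population risk in linear time for smooth losses. Faster methods for non-smooth losses were developed by Asi et al. (2021a), Kulkarni et al. (2021) and Carmon et al. (2023). The closest work to ours is that of Menart and Nikolov (2025), whose model we use. Our lower bound for a single function also uses their idea of measuring what is learned about one linear piece when all other pieces are known.

They separately prove a lower bound of order $\sqrt d/\gamma$ for optimizers that are private with respect to the whole dataset. That result does not imply ours, since a method with a private oracle may query one loss arbitrarily often. Acharya et al. (2021) treat locally private stochastic oracles, which correspond to $\bar m=1$.

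**Tree aggregation and momentum.** Noisy sums over dyadic intervals come from private counting (Dwork et al., 2010; Chan et al., 2011). Kairouz et al. (2021) use them in follow-the-regularized-leader. Zhang et al. (2022) and Choquette-Choo et al. (2025) combine them with momentum for smooth losses, where consecutive gradients are close. Subgradients of a non-smooth loss lack this property, so we need a different update and analysis.

**Hamiltonian methods.** Our method borrows from Hamiltonian Monte Carlo (Duane et al., 1987), with partial momentum refreshment (Horowitz, 1991) and random integration times (Bou-Rabee and Sanz-Serna, 2017). Balancing gradient noise with friction appears in Chen et al. (2014), and thermostats with several time scales appear in Ceriotti et al. (2009). Wang et al. (2015) use sampling noise for privacy. Fu and Wibisono (2025) use randomized Hamiltonian flow for smooth optimization. Our new ingredient is a hierarchy of momenta in which each noisy dyadic sum performs one Gibbs sampling step.

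## 3 Preliminaries

Norms are Euclidean, $\log$ is the natural logarithm, and all maps are Borel measurable.

**Definition 1 (zCDP; Bun and Steinke, 2016).** A randomized map $\mathcal M$ on lists is $\rho$-zCDP if $D_r(\mathcal M(S)\|\mathcal M(S'))\le\rho r$ for all $r>1$ and all lists $S,S'$ of equal length that differ in one entry. Here $D_r$ is the Rényi divergence.

**Lemma 1 (Bun and Steinke, 2016).** Adding $\mathcal N(0,\frac{s^2}{2\rho}I)$ to a function of $\ell_2$-sensitivity $s$ is $\rho$-zCDP. If $\mathcal M$ is $\rho$-zCDP and $S,S'$ differ in at most $k$ entries, then $\mathrm{KL}(\mathcal M(S)\|\mathcal M(S'))\le\rho k^2$.

**Definition 2 (Instances and oracles).** An instance consists of a known closed convex set $\mathcal W\subseteq\mathbb R^d$ of diameter at most $D$ and an objective $F(w)=\mathbb E_x f(w,x)$. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$ and comes with a fixed choice of subgradients $\nabla f(\cdot,x)$. We write $F^*=\min_{\mathcal W}F$. A query at $w\in\mathbb R^d$ has the answer $(f(w,x),\nabla f(w,x))$. We consider two kinds of access.

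- *Exact oracle:* $F$ is an average of $n\ge1$ losses, and each query specifies an index $x\in[n]$.
- *Sampling oracle:* each query uses a fresh independent sample $x$.

**Definition 3 (Private-oracle method; Menart and Nikolov, 2025).** In each call, the optimizer submits a batch of at most $\bar m$ queries. It receives the output of a $\rho$-zCDP map applied to the list of answers. The batch and the map may depend on earlier outputs and on the optimizer's randomness. The method finally returns $\hat w\in\mathcal W$. It is *$\alpha$-accurate* if $\mathbb EF(\hat w)-F^*\le\alpha$ on every instance. Its *cost* is the worst-case expected total number of queries.

The exact oracle is the setting of Menart and Nikolov. We take the private maps to be defined on all lists of answers, which can be arranged by first projecting each gradient onto the ball of radius $L$.

**Definition 4 (Growth).** $F$ has $(\theta,\lambda)$-growth if $F(w)-F^*\ge\lambda\,\mathrm{dist}(w,\mathcal W_*)^\theta$ for all $w\in\mathcal W$, where $\mathcal W_*$ is the set of minimizers in $\mathcal W$.

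We use the classical lower bounds for methods that see the answers directly.

**Lemma 2 (Nemirovski and Yudin, 1983; Braun et al., 2017).** Let $\gamma=\alpha/(LD)$ be smaller than a universal constant. Every $\alpha$-accurate randomized method has cost $\Omega(\gamma^{-2})$. This holds for the exact oracle with identical losses when $d\ge\gamma^{-2}$, and for the sampling oracle in every dimension.

## 4 Lipschitz Convex Case

Given a center $c\in\mathcal W$ and $\mu>0$, we minimize the unconstrained function
$$G=F+\psi,\qquad \psi(w)=L\,\mathrm{dist}(w,\mathcal W)+\frac\mu2\|w-c\|^2.$$
Let $w_G$ be its minimizer and let $\Delta(w)=G(w)-G(w_G)$. Fix a choice of subgradients $\nabla\psi$. Then $g(w)=\mathbb E_x\nabla f(w,x)+\nabla\psi(w)$ is a subgradient of $G$ at $w$.

The method has two integer parameters, $N=2^J$ and $b\ge1$. They determine
$$\sigma^2=\frac{2L^2}{\rho b^2}\Big(1+\frac{bN}{\bar m}\Big),\qquad \eta=\frac{900}{\mu N^2},\qquad \tau=\eta J\sigma^2,\qquad a_j=\frac{J+j}{J+j+1}.\tag{2}$$
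All access to the losses goes through Algorithm 1.

---

**Algorithm 1** NoisySum$(z_1,\dots,z_r)$, for $r\le N$

1. Form $b$ queries at each point $z_s$. For the exact oracle, draw their indices independently and uniformly.
2. Split these $br$ queries into at most $1+br/\bar m$ batches of size at most $\bar m$.
3. For each batch, receive the sum of its subgradients plus $\mathcal N(0,\frac{2L^2}{\rho}I)$.
4. Add the replies, divide by $b$, and add $\sum_s\nabla\psi(z_s)$.
5. Add independent Gaussian noise so that the total Gaussian noise has covariance exactly $\sigma^2I$. Return the result.

---

Step 3 is $\rho$-zCDP by Lemma 1, and step 5 is possible by (2). Given the input points, the output has the form
$$\sum_{s=1}^r g(z_s)+e+\xi,\qquad \mathbb E\|e\|^2\le \frac{rL^2}{b},\qquad \xi\sim\mathcal N(0,\sigma^2I)\text{ independent of }e,\tag{3}$$
where $e$ is the sampling error.

Algorithm 2 keeps $J+1$ momentum registers. Register $0$ moves the iterate, and register $j$ is rewritten every $2^j$ steps from the register above it. The coefficients $a_j$ make each rewrite a draw from a conditional Gaussian distribution, apart from the error $e$. The privacy noise supplies part of the randomness of this draw. As a result, its effect does not accumulate over the $N$ steps.

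---

**Algorithm 2** Dyadic Momentum$(w_{\rm in})$

1. Draw $w_0\sim\mathcal N(w_{\rm in},\eta\tau I)$.
2. Independently draw $q^{(0)}\sim\mathcal N(0,J\sigma^2I)$, and then $q^{(j+1)}\sim\mathcal N(q^{(j)},\sigma^2I)$ for $j=0,\dots,J-1$.
3. For $t=1,\dots,N$:
   - Set $w_t=w_{t-1}+\eta q^{(0)}$. If $t=N$, leave the loop.
   - Let $2^i$ be the largest power of two dividing $t$, and set $\hat S_t=\text{NoisySum}(w_{t-2^i+1},\dots,w_t)$.
   - Redraw $q^{(i)}\sim\mathcal N\big(a_i(q^{(i+1)}-\hat S_t),\ a_i(1-a_i)\sigma^2I\big)$.
   - For $j=i-1,\dots,0$, redraw $q^{(j)}\sim\mathcal N(a_jq^{(j+1)},\ a_j\sigma^2I)$.
4. Return $w_t$ for a uniformly random $t\in[N]$.

---

**Theorem 1.** Let $N\ge2^{15}$. Algorithm 2 makes $bJN/2$ queries. For every $w_{\rm in}\in\mathbb R^d$, its output satisfies
$$\mathbb E\Delta(w_{\rm out})\le0.9\,\Delta(w_{\rm in})+2\mathcal E,\qquad \mathcal E=\eta\Big(17NL^2+\frac{J^2NL^2}{b}+2J^2d\sigma^2\Big).$$

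Repeating this contraction gives the full method.

---

**Algorithm 3** Restarted Dyadic Momentum$(c,\mu,\gamma)$

1. Let $C_0=10^6$. Let $N=2^J$ be the smallest power of two with $N\ge C_0/\gamma^2$, and let $b=\lceil C_0J^2\Lambda(\gamma)/N\rceil$.
2. Starting from $w=c$, repeat $w\leftarrow\text{Dyadic Momentum}(w)$ for $7J$ rounds.
3. Return the projection of $w$ onto $\mathcal W$.

---

**Theorem 2.** Let $\gamma\in(0,1]$, $\rho>0$ and $\bar m\in\mathbb N\cup\{\infty\}$. With either oracle, Algorithm 3 is a private-oracle method that makes $O(\Lambda(\gamma)\log^4(2/\gamma))$ queries. Its output satisfies
$$\mathbb EF(\hat w)\le F(u)+\frac\mu2\|u-c\|^2+\frac{\gamma^2L^2}{2\mu}\qquad\text{for every }u\in\mathcal W.\tag{4}$$
In particular, it is $\alpha$-accurate when $\gamma=\alpha/(LD)$ and $\mu=\gamma L/D$.

**Remark 1.** Theorem 1 of Menart and Nikolov (2025) concerns the exact oracle with $d\ge C\gamma^{-2}$, for a universal constant $C$. It asserts a cost of $\Omega(\sqrt{d/\rho}/\gamma^2)$ for every method that queries at most $d/(640\log(1/\gamma))$ distinct points in expectation.

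Take $\rho=1$, $\bar m=\infty$ and $d=\lceil\gamma^{-6}\rceil$. Algorithm 3 makes $O(\gamma^{-4}\log^4(1/\gamma))$ queries, so it meets this hypothesis for small $\gamma$. The asserted bound is $\Omega(\gamma^{-5})$, and it is therefore false as stated.

We do not locate the step of their proof that fails, but the following intuition may help. Their argument aims to show that $\Omega(d)$ nats must be learned about each of about $\gamma^{-2}$ hidden vectors. The average of that many orthonormal vectors has norm $\gamma$. One batch of about $\sqrt d/\gamma$ queries, spread evenly over the vectors, estimates this average to constant relative error. By Lemma 1, such a batch reveals only $O(\gamma^2d)$ nats about any one vector given the others.

## 5 Lower Bounds

We now show that Theorem 2 is nearly optimal. Throughout this section, $\gamma=\alpha/(LD)\le1/900$, $d\ge200$, and $\mathcal W$ is the centered ball of radius $D/2$.

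**Theorem 3.** For every $n\ge1$, $\rho>0$ and $\bar m$, every $\alpha$-accurate private-oracle method for the exact oracle has cost
$$\Omega\left(\min\Big\{\frac1\gamma,\,d\Big\}\cdot\Big(\sqrt{\frac d\rho}+\frac d{\rho\bar m}\Big)\right).$$
The hard instances consist of $n$ identical losses.

**Theorem 4.** For every $\rho\le1$ and $\bar m$, every $\alpha$-accurate private-oracle method for the sampling oracle has cost
$$\Omega\left(\frac{\sqrt d}{\gamma\sqrt\rho}+\frac d{\gamma^2\rho\bar m}\right).$$

Combining these with Lemma 2 and Theorem 2 gives the main result.

**Corollary 1.** Let $\gamma$ be smaller than a universal constant. Up to a factor $O(\log^4(1/\gamma))$, the least cost of an $\alpha$-accurate private-oracle method is

- $\gamma^{-2}+\sqrt{d/\rho}/\gamma$ for the exact oracle, for all $n\ge1$, $\rho>0$ and $d\ge\gamma^{-2}$, whenever $\bar m\ge\sqrt{d/\rho}/\gamma$ (in particular when $\bar m=\infty$);
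- $\Lambda(\gamma)$ for the sampling oracle, for all $\bar m$, $\rho\le1$ and $d\ge200$.

**Remark 2.** The instance behind Theorem 3 is a maximum of about $1/\gamma$ linear functions. Their slopes sum to a hidden unit vector, and every good solution is correlated with that vector. The slopes act as additive secret shares: if any one is missing, the others reveal too little about the sum. The optimizer must therefore learn $\Omega(d)$ nats through each of them.

**Remark 3.** For the exact oracle with small batches, our bounds do not match. The term involving $\bar m$ is $d/(\gamma\rho\bar m)$ in Theorem 3 and $d/(\gamma^2\rho\bar m)$ in Theorem 2. Menart and Nikolov also state lower bounds for small batches and for information-limited oracles. We neither use nor contradict those statements.

## 6 Objectives with Growth

Guarantee (4) depends on the distance from the center to a minimizer, and not on the diameter of $\mathcal W$. We can therefore apply the standard restart scheme of Juditsky and Nesterov (2014), which was used for private optimization by Asi et al. (2021b) and Su et al. (2022).

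**Theorem 5.** Let $\theta\ge2$ and $\lambda>0$ be known, and suppose that $\gamma=\lambda^{1/\theta}\alpha^{1-1/\theta}/L\le1$. With either oracle, there is a private-oracle method that makes $O(\Lambda(\gamma)\log^4(2/\gamma))$ queries and is $\alpha$-accurate on all instances with $(\theta,\lambda)$-growth. Moreover, if $\gamma\le1/900$ and $d\ge200$, the bounds of Theorems 3 and 4 hold for this class of instances with this value of $\gamma$.

For example, take quadratic growth, unrestricted batches, $\rho\le1$, small $\gamma$ and $d\ge L^2/(\lambda\alpha)$. The complexity is then $L\sqrt{d/(\rho\lambda\alpha)}$ up to logarithmic factors.

## 7 Conclusion

We determined, up to logarithmic factors in the accuracy, the gradient complexity of high-dimensional non-smooth convex optimization with a private oracle. The privacy term grows linearly in $1/\alpha$, so noisy SGD is polynomially suboptimal even among methods that see only Gaussian-perturbed gradient sums. It remains open to remove the logarithmic factors and to close the gap for small batches with the exact oracle.

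## A Omitted Proofs

### Proof of Theorem 1

Write $i(t)$ for the value of $i$ at step $t$. Each $i\in\{0,\dots,J-1\}$ occurs for $N/2^{i+1}$ values of $t<N$. Hence
$$\sum_{t=1}^{N-1}2^{i(t)}=JN/2,\tag{5}$$
which gives the query count.

The function $G$ is the sum of a convex $2L$-Lipschitz function and $\frac\mu2\|w-c\|^2$. Thus $\mu\|w_G-c\|\le2L$ and $\|g(w)\|\le4L+\mu\|w-w_G\|$. Together with strong convexity, this gives
$$\frac\mu2\|w-w_G\|^2\le\Delta(w)\le\langle g(w),w-w_G\rangle,\qquad \|g(w)\|^2\le32L^2+4\mu\Delta(w).\tag{6}$$
Since $g$ grows at most linearly, all random vectors below have finite second moments.

**Hidden momenta.** Let $q_t^{(j)}$ be the content of register $j$ after step $t$, for $0\le t\le N$. This register was last written at time $t_j$, the largest multiple of $2^j$ that is at most $\min\{t,N-1\}$. For the analysis only, define
$$p_t^{(j)}=q_t^{(j)}-\sum_{s=t_j+1}^t g(w_s),\qquad X_t=(w_t,p_t^{(0)},\dots,p_t^{(J)}).$$
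For $1\le t\le N$ we then have
$$w_t=w_{t-1}+\eta p^{(0)}_{t-1},\qquad p_t^{(J)}=p_{t-1}^{(J)}-g(w_t).\tag{7}$$

Let $\Pi$ be the probability measure with density proportional to $e^{-H/\tau}$, where
$$H(w,p)=\Delta(w)+\frac\eta2\|p^{(0)}\|^2+\frac{\eta J}2\sum_{j=0}^{J-1}\|p^{(j+1)}-p^{(j)}\|^2.$$
Under $\Pi$, the variables $w$ and $p$ are independent. Since $\tau=\eta J\sigma^2$, the law of $p$ is that of the Gaussian random walk in step 2 of Algorithm 2. In particular, $p^{(j)}$ has covariance $(J+j)\sigma^2I$, and Gaussian conditioning gives
$$p^{(j)}\mid\big(w,p^{(j+1)},\dots,p^{(J)}\big)\ \sim\ \mathcal N(a_jp^{(j+1)},a_j\sigma^2I).\tag{8}$$

We track the quantities
$$\Phi_t=\tau\,\mathrm{KL}(\mathrm{Law}(X_t)\|\Pi),\qquad \delta_t=\mathbb E\Delta(w_t),\qquad \kappa_t=\mathbb E\mathcal K(p_t),$$
where $\mathcal K(p)=\frac\eta2(\|p^{(0)}\|^2+\|p^{(J)}\|^2)$.

**Lemma 3.** $\Phi_0\le\Delta(w_{\rm in})+\eta L^2+\tau d(1+\log N)$.

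*Proof.* The initial momenta have their law under $\Pi$ and are independent of $w_0$. By (6), $\int e^{-\Delta/\tau}\le(2\pi\tau/\mu)^{d/2}$. The differential entropy of $w_0$ is $\frac d2\log(2\pi e\eta\tau)$. Therefore
$$\Phi_0\le\delta_0+\frac{\tau d}2\log\frac1{e\eta\mu}\le\delta_0-\frac{\tau d}2+\tau d\log N.$$
Using $\eta\mu\le1$, we also have
$$\delta_0\le\Delta(w_{\rm in})+2L\sqrt{\eta\tau d}+\frac{\mu\eta\tau d}2\le\Delta(w_{\rm in})+\eta L^2+\frac{3\tau d}2.\qquad\square$$

The next lemma is the main step. Its right-hand side contains no term in $\sigma$.

**Lemma 4.** For $1\le t\le N$,
$$\Phi_t-\Phi_{t-1}\le\frac\eta2\,\mathbb E\|g(w_t)\|^2+\mathbf 1\{t<N\}\,\frac{\eta J\,2^{i(t)}L^2}{2b}.$$

*Proof.* We split the step into two parts.

*Motion.* Let $\tilde X_t=(w_t,\tilde p_t)$, where $\tilde p_t^{(j)}=p_{t-1}^{(j)}-g(w_t)$ for every $j$. The map $X_{t-1}\mapsto\tilde X_t$ first translates $w$ by a function of $p$, and then translates $p$ by a function of $w$. Each translation is a bijection that preserves Lebesgue measure, by Fubini's theorem. This requires only that $g$ be measurable. Hence $\tilde X_t$ and $X_{t-1}$ have the same differential entropy, which is finite by induction on $t$.

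The differences $p^{(j+1)}-p^{(j)}$ do not change. By (7) and convexity,
$$H(\tilde X_t)-H(X_{t-1})=G(w_t)-G(w_{t-1})-\langle g(w_t),w_t-w_{t-1}\rangle+\frac\eta2\|g(w_t)\|^2\le\frac\eta2\|g(w_t)\|^2.$$
Up to an additive constant, $\tau\,\mathrm{KL}(\cdot\|\Pi)$ equals the mean of $H$ minus $\tau$ times the entropy. Thus
$$\tau\,\mathrm{KL}(\mathrm{Law}(\tilde X_t)\|\Pi)\le\Phi_{t-1}+\frac\eta2\mathbb E\|g(w_t)\|^2.\tag{9}$$
Since $X_N=\tilde X_N$, this proves the case $t=N$.

*Rewriting the registers.* Let $t<N$ and $i=i(t)$. Split $X_t$ into
$$U=(w_t,p_t^{(i+1)},\dots,p_t^{(J)}),\qquad V=(p_t^{(0)},\dots,p_t^{(i)}).$$
Registers above $i$ are not rewritten, so $U$ is also the corresponding part of $\tilde X_t$. The chain rule and data processing give
$$\mathrm{KL}(\mathrm{Law}(X_t)\|\Pi)\le\mathrm{KL}(\mathrm{Law}(\tilde X_t)\|\Pi)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V\mid U)\,\|\,\Pi(\cdot\mid U)\big).\tag{10}$$

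Register $i+1$ was last written at time $t-2^i$. So by (3),
$$q_t^{(i+1)}-\hat S_t=p_t^{(i+1)}-e-\xi.$$
Condition on the history before this call to NoisySum, which determines $U$, and on the sampling error $e$. Since $a_i^2+a_i(1-a_i)=a_i$, we obtain
$$p_t^{(i)}=q_t^{(i)}\sim\mathcal N\big(a_i(p_t^{(i+1)}-e),\,a_i\sigma^2I\big).$$
The momenta $p_t^{(i-1)},\dots,p_t^{(0)}$ are then drawn exactly according to (8). The divergence of this conditional law of $V$ from $\Pi(\cdot\mid U)$ is therefore $a_i\|e\|^2/(2\sigma^2)$.

By convexity of KL and (3), the last term of (10) is at most $2^iL^2/(2b\sigma^2)$. Multiplying (10) by $\tau=\eta J\sigma^2$ and using (9) completes the proof. $\square$

**Lemma 5.** For $0\le t\le N$, $\ \frac{29}{30}\delta_t+\frac13\kappa_t\le\Phi_t+\tau d\log90$.

*Proof.* We apply the Donsker–Varadhan inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|\Pi)+\log\mathbb E_\Pi e^\varphi$ to $\varphi=(\frac{29}{30}\Delta+\frac13\mathcal K)/\tau$. The expectation under $\Pi$ factorizes over $w$ and $p$.

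For $w$, convexity gives $\Delta(w_G+z/30)\le\Delta(w_G+z)/30$. A change of variables then yields
$$\mathbb E_\Pi e^{29\Delta/(30\tau)}=\frac{\int e^{-\Delta/(30\tau)}}{\int e^{-\Delta/\tau}}\le30^d.$$

For $p$, we can write $\mathcal K/\tau=\frac12(\|\zeta\|^2+\|\zeta+\zeta'\|^2)$ with $\zeta,\zeta'$ independent standard Gaussian vectors. Hence
$$\mathbb E_\Pi e^{\mathcal K/(3\tau)}=\det\left(I_2-\frac13\begin{pmatrix}2&1\\1&1\end{pmatrix}\right)^{-d/2}=3^d,$$
where the matrix inside the determinant is positive definite. $\square$

The last ingredient is a discrete form of the virial identity from mechanics. It shows that if the objective gap is large on average, then so is the kinetic energy.

**Lemma 6.** $\ \frac1N\sum_{t=1}^N\delta_t\le\frac1N\sum_{t=0}^{N-1}\kappa_t+\frac1{30}(\kappa_N+\delta_N)$.

*Proof.* By (6), (7) and summation by parts,
$$\begin{aligned}\sum_{t=1}^N\Delta(w_t)&\le\sum_{t=1}^N\langle p^{(J)}_{t-1}-p^{(J)}_t,\,w_t-w_G\rangle\\&=\langle p_0^{(J)},w_0-w_G\rangle-\langle p_N^{(J)},w_N-w_G\rangle+\eta\sum_{t=0}^{N-1}\langle p_t^{(J)},p_t^{(0)}\rangle.\end{aligned}$$
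The first term has mean zero by independence. The second is at most
$$\sqrt{\frac{2\mathcal K(p_N)}\eta}\sqrt{\frac{2\Delta(w_N)}\mu}\le\frac{\mathcal K(p_N)+\Delta(w_N)}{\sqrt{\eta\mu}}=\frac N{30}\big(\mathcal K(p_N)+\Delta(w_N)\big).$$
Finally, $\eta\langle p_t^{(J)},p_t^{(0)}\rangle\le\mathcal K(p_t)$. Take expectations and divide by $N$. $\square$

**Completing the proof.** Let $\Gamma=\max_{0\le t\le N}(\frac{29}{30}\delta_t+\frac13\kappa_t)$, which is finite. Lemmas 3–5, together with (5) and (6), give
$$\Gamma\le\Delta(w_{\rm in})+\eta L^2+\tau d(1+\log N+\log90)+16\eta NL^2+2\eta\mu N\cdot\frac{30}{29}\Gamma+\frac{\eta J^2NL^2}{4b}.$$
For $N\ge2^{15}$ we have $1+\log N+\log 90\le2J$ and $2\eta\mu N\cdot\frac{30}{29}=\frac{54000}{29N}\le\frac1{10}$. Hence
$$\Gamma\le\tfrac{10}9\big(\Delta(w_{\rm in})+\mathcal E\big).\tag{11}$$

Let $\bar\delta$ and $\bar\kappa$ be the averages of $\delta_t$ and $\kappa_t$ over $t\in[N]$, so that $\bar\delta=\mathbb E\Delta(w_{\rm out})$. The definition of $\Gamma$ gives $\bar\kappa\le3\Gamma-2.9\,\bar\delta$ and $\kappa_N+\delta_N\le3\Gamma$. Also $\kappa_0=\frac32\tau d\le\mathcal E$. Lemma 6 therefore implies
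$$\bar\delta\le(3\Gamma-2.9\,\bar\delta)+\mathcal E+0.1\,\Gamma.$$
By (11), $3.9\,\bar\delta\le\frac{31}9\Delta(w_{\rm in})+\frac{40}9\mathcal E$. It follows that $\bar\delta\le0.9\,\Delta(w_{\rm in})+2\mathcal E$. $\blacksquare$

### Proof of Theorem 2

**Privacy and cost.** Every call is made by Algorithm 1, so it is $\rho$-zCDP and has size at most $\bar m$. The total number of queries is $7J\cdot bJN/2$. Since $bN\le C_0J^2\Lambda(\gamma)+N=O(J^2\Lambda(\gamma))$ and $J=O(\log(2/\gamma))$, this is $O(\Lambda(\gamma)\log^4(2/\gamma))$.

**Accuracy.** Initially,
$$\Delta(c)\le2L\|c-w_G\|-\frac\mu2\|c-w_G\|^2\le\frac{2L^2}\mu.$$
We have $N\ge C_0\ge2^{15}$, so Theorem 1 applies conditionally in each round. Since $0.9^7<1/2$, the final point $w$ satisfies
$$\mathbb E\Delta(w)\le\frac{2L^2}{\mu N}+20\,\mathcal E.$$
Substituting (2),
$$\mathcal E=\frac{900L^2}\mu\left(\frac{17}N+\frac{J^2}{bN}+\frac{4J^2d}{\rho(bN)^2}+\frac{4J^2d}{\rho\bar m\,bN}\right)\le\frac{900L^2}\mu\cdot\frac{26\gamma^2}{C_0}.$$
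The inequality uses $N\ge C_0/\gamma^2$ and $bN\ge C_0J^2\Lambda(\gamma)$, with one term of (1) for each of the last three summands. As $2+20\cdot900\cdot26\le C_0/2$, we get $\mathbb E\Delta(w)\le\gamma^2L^2/(2\mu)$.

Let $\hat w$ be the projection of $w$ onto $\mathcal W$. For every $u\in\mathcal W$,
$$F(\hat w)\le F(w)+L\,\mathrm{dist}(w,\mathcal W)\le G(w)\le G(u)+\Delta(w)=F(u)+\frac\mu2\|u-c\|^2+\Delta(w).$$
This proves (4). Taking $u\in\mathcal W_*$ and $\mu=\gamma L/D$ gives expected excess at most $\gamma LD=\alpha$. $\blacksquare$

### Proof of Theorem 3

Both lower bounds use the following observation.

**Lemma 7.** Let $P$ and $Q$ be two laws of a pair $(v,u)$ with $\|u\|\le1$. Suppose that under $Q$, the vector $v$ is uniform on $\{\pm d^{-1/2}\}^d$ and independent of $u$. If $P(\langle v,u\rangle\ge\frac12)\ge\frac12$, then $\mathrm{KL}(P\|Q)\ge d/16-\log2$.

*Proof.* Let $E=\{\langle v,u\rangle\ge\frac12\}$. Hoeffding's inequality gives $Q(E)\le e^{-d/8}$. Data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. $\square$

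**The instance.** Let $K=\lfloor\min\{1/(450\gamma),\,d/100\}\rfloor\ge2$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Independently draw i.i.d. vectors $Z_1,\dots,Z_K\sim\mathcal N(0,\frac{16}dI)$, and let $\bar Z$ be their average. Set
$$A_k=Z_k-\bar Z-\frac vK,\qquad h(u)=\max_{k\in[K]}\langle A_k,u\rangle,\qquad F(w)=\frac L9\,h(w).$$
All $n$ losses equal $F$. The subgradient returned at $w$ is $\frac L9A_k$ for the smallest maximizing index $k$. In that case we say that the query *hits* $k$.

Since $\sum_kA_k=-v$,
$$h(u)\ge-\langle v,u\rangle/K\quad\text{for all }u.\tag{12}$$
We rescale by $u=2w/D$, so that $u$ ranges over the unit ball and $F(w)=\frac{LD}{18}h(u)$.

Let $v_\perp$ be the component of $v$ orthogonal to the span of $Z_1,\dots,Z_K$, and define the event
$$\mathcal G=\big\{\|v_\perp\|^2\ge0.9\text{ and }\|A_k\|\le9\text{ for all }k\big\}.$$
We have $\mathbb E\|v-v_\perp\|^2\le K/d\le0.01$, so the first condition fails with probability at most $0.1$. Gaussian concentration gives $\Pr(\|Z_k-\bar Z\|>8)\le e^{-d/2}$, so the second fails with probability at most $Ke^{-d/2}\le0.1$. Thus $\Pr(\mathcal G)\ge0.8$.

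On $\mathcal G$, the function $F$ is $L$-Lipschitz and
$$\min_{\|u\|\le1}h(u)\le h\Big(\frac{v_\perp}{\|v_\perp\|}\Big)=-\frac{\|v_\perp\|}K\le-\frac{0.9}K.\tag{13}$$

**An accurate method finds $v$.** Consider an $\alpha$-accurate method of cost $T<\infty$, and let $\hat u$ be its rescaled output. For each instance in $\mathcal G$, the expected excess of $h(\hat u)$ is at most $18\gamma$. With probability at least $0.9$, the excess is therefore at most $180\gamma\le0.4/K$. In that case (12) and (13) give $\langle v,\hat u\rangle\ge\frac12$.

Let $T_k$ be the total number of queries that hit $k$. Since $\sum_k\mathbb E[T_k\mathbf 1_{\mathcal G}]\le T$, there is a fixed index $k$ with $\mathbb E[T_k\mathbf 1_{\mathcal G}]\le T/K$. Put $B=10T/K$. Markov's inequality and a union bound give
$$\Pr\big(\langle v,\hat u\rangle\ge\tfrac12\text{ and }T_k\le B\big)\ge0.8-0.1-0.1>\tfrac12.\tag{14}$$

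**Removing one piece.** Let $A_{-k}=(A_j)_{j\ne k}$ and $F_{-k}(w)=\frac L9\max_{j\ne k}\langle A_j,w\rangle$, with the same rule for ties. A query that does not hit $k$ has the same answer under $F$ and under $F_{-k}$.

We compare two experiments. In either one, a run that never stops is assigned the output $0$.

- Experiment $P$ draws the instance as above. It answers batches using $F$ as long as the total number of hits on $k$, including the current batch, is at most $B$. From the first batch that would exceed $B$ onward, it answers using $F_{-k}$.
- Experiment $Q$ draws $v$ uniformly and independently sets $A_j=Z_j-\bar Z$ for $j\ne k$. It answers every batch using $F_{-k}$.

Experiment $P$ can be coupled to agree with the real run whenever $T_k\le B$. So (14) gives $P(\langle v,\hat u\rangle\ge\frac12)\ge\frac12$. Under $Q$, the output is independent of $v$.

We bound the divergence between the two laws of $(v,A_{-k},\text{transcript})$ by the chain rule. The transcript includes the optimizer's randomness. The law of $v$ is the same in both experiments.

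Given $v$, the $d$ coordinates of $A_{-k}$ are independent Gaussian vectors in $\mathbb R^{K-1}$. In both experiments, each has covariance $\frac{16}d(I-\frac1K\mathbf 1\mathbf 1^\top)$. The mean of coordinate $\ell$ is $-\frac{v_\ell}K\mathbf 1$ under $P$ and zero under $Q$. The vector $\mathbf 1$ is an eigenvector of the covariance with eigenvalue $16/(dK)$. This stage therefore contributes
$$\sum_{\ell=1}^d\frac12\cdot\frac{(K-1)v_\ell^2}{K^2}\cdot\frac{dK}{16}\le\frac d{32}.$$

Now fix $(v,A_{-k})$, which under $P$ also determines $A_k$. Given the same history, the two experiments submit the same batch to the same private map. Let $r_t$ be the number of entries in which the two lists of answers differ at call $t$. By construction, $\sum_tr_t\le B$ and $r_t\le\bar m$ along every transcript. By Lemma 1, the transcript contributes at most $\rho B\min\{B,\bar m\}$. This holds for every finite prefix, and hence for the whole transcript.

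Lemma 7 and data processing now give
$$\rho B\min\{B,\bar m\}\ge\frac d{16}-\log2-\frac d{32}\ge\frac d{64}.$$
Since $B=10T/K$, we conclude that $T\ge\frac K{80}\sqrt{d/\rho}$ and $T\ge\frac{Kd}{640\rho\bar m}$. $\blacksquare$

### Proof of Theorem 4

We use a distribution in which informative samples are rare, as in Barber and Duchi (2014). Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and put $\beta=40\gamma$. Let $f(w,x)=-L\langle x,w\rangle$, where $x=v$ with probability $\beta$ and $x=0$ otherwise. With $u=2w/D$,
$$F(w)-F^*=20\alpha\,(1-\langle v,u\rangle).\tag{15}$$

By Markov's inequality, an $\alpha$-accurate method of cost $T$ has $\langle v,\hat u\rangle\ge\frac12$ with probability at least $0.9$. Stop the method, and output $0$, just before its number of queries would exceed $B=10T$. The probability remains at least $0.8$. Call this experiment $P$. Let $Q$ be the same experiment with every sample replaced by $0$, so that the output is independent of $v$.

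Fix $v$, a history, and the next batch, of size $m\ge1$. For $S\subseteq[m]$, let $R_S$ be the law of the reply when exactly the samples in $S$ equal $v$. The reply has law $R_\emptyset$ under $Q$. Under $P$ it has law $\mathbb E_SR_S$, where $S$ contains each position independently with probability $\beta$.

Conditioned on $|S|\le1$, this mixture is $(1-s)R_\emptyset+s\bar R$, where
$$\bar R=\frac1m\sum_{j=1}^mR_{\{j\}},\qquad s=\frac{m\beta}{1-\beta+m\beta}\le m\beta.$$
Definition 1 with $r=2$ and convexity of $\chi^2$ give $\chi^2(\bar R\|R_\emptyset)\le e^{2\rho}-1\le7\rho$ for $\rho\le1$. Hence
$$\mathrm{KL}\big((1-s)R_\emptyset+s\bar R\,\|\,R_\emptyset\big)\le s^2\chi^2(\bar R\|R_\emptyset)\le7\rho\beta^2m^2.$$

For $|S|\ge2$, Lemma 1 gives $\mathrm{KL}(R_S\|R_\emptyset)\le\rho|S|^2\le2\rho|S|(|S|-1)$. Moreover, $\mathbb E[|S|(|S|-1)]\le\beta^2m^2$. By convexity of KL, the batch contributes at most $9\rho\beta^2m^2$.

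The batch sizes are at most $\bar m$ and sum to at most $B$. The chain rule and Lemma 7 therefore give
$$9\rho\beta^2B\min\{B,\bar m\}\ge\frac d{16}-\log2\ge\frac d{32}.$$
Substituting $\beta=40\gamma$ and $B=10T$ proves both bounds. $\blacksquare$

### Proof of Theorem 5

**Upper bound.** Growth and the Lipschitz property give $\lambda\,\mathrm{dist}(w,\mathcal W_*)^\theta\le F(w)-F^*\le L\,\mathrm{dist}(w,\mathcal W_*)$. So every point of $\mathcal W$ has excess at most $\alpha_0=(L^\theta/\lambda)^{1/(\theta-1)}$. Define
$$\alpha_i=2^{-i}\alpha_0,\qquad D_i=(\alpha_i/\lambda)^{1/\theta},\qquad \gamma_i=\frac{\alpha_i}{2LD_i}\le\frac12,\qquad \mu_i=\frac{\gamma_iL}{D_i}.$$
Start from any $c_0\in\mathcal W$. As long as $\alpha_i>\alpha$, let $c_{i+1}$ be the output of Algorithm 3 on $(c_i,\mu_i,\gamma_i)$.

Suppose that $\mathbb EF(c_i)-F^*\le\alpha_i$. Since $\theta\ge2$, growth and Jensen's inequality give $\mathbb E\,\mathrm{dist}(c_i,\mathcal W_*)^2\le D_i^2$. Apply (4) conditionally on $c_i$, with $u$ the minimizer nearest to $c_i$. This gives
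$$\mathbb EF(c_{i+1})-F^*\le\frac{\mu_iD_i^2}2+\frac{\gamma_i^2L^2}{2\mu_i}=\gamma_iLD_i=\alpha_{i+1}.$$
By induction, the last point is $\alpha$-accurate.

Every executed stage has $\gamma_i\ge\gamma/2$, and $\gamma_i/\gamma_{i+1}=2^{1-1/\theta}\ge\sqrt2$. By (1), the values $\Lambda(\gamma_i)$ increase geometrically. The total cost is therefore $O(\Lambda(\gamma)\log^4(2/\gamma))$.

**Lower bounds.** Take $D=(\alpha/\lambda)^{1/\theta}$, so that $\gamma=\alpha/(LD)$. The proofs of Theorems 3 and 4 use accuracy and cost only on the instances in $\mathcal G$ and on the instances (15). It suffices to show that these have $(\theta,\lambda)$-growth. We use the inequality $1-\langle u,u^*\rangle\ge\frac12\|u-u^*\|^2$, valid for $\|u\|\le1=\|u^*\|$.

For an instance in $\mathcal G$, let $A^*$ be the point of least norm in the convex hull of the $A_k$. Then $h(u)\ge\langle A^*,u\rangle$ for all $u$, so (13) gives $\|A^*\|\ge0.9/K$. Also $\langle A_k,A^*\rangle\ge\|A^*\|^2$ for every $k$. Thus $u^*=-A^*/\|A^*\|$ minimizes $h$ on the unit ball, with value $-\|A^*\|$, and
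$$h(u)-h(u^*)\ge\|A^*\|\,(1-\langle u,u^*\rangle)\ge\frac{0.45}K\|u-u^*\|^2.$$
Let $w^*=Du^*/2$. Since $K\le1/(450\gamma)$, rescaling gives $F(w)-F^*\ge45\alpha(\|w-w^*\|/D)^2$.

For the instances (15), take $w^*=Dv/2$. The same inequality gives $F(w)-F^*\ge40\alpha(\|w-w^*\|/D)^2$.

In both cases $\|w-w^*\|\le D$ and $\theta\ge2$, so
$$F(w)-F^*\ge\alpha\,(\|w-w^*\|/D)^\theta=\lambda\|w-w^*\|^\theta.\qquad\blacksquare$$
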